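# Polynomial programming on graphs without long paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider polynomial programs whose variables are bounded reals placed on the vertices of a graph, and in which only adjacent variables interact. On graphs whose paths have bounded length, we find a feasible solution within $2^{-p}$ of the optimum in time polynomial in the input length, the degree and $p$. No convexity is assumed. The result covers the 2-connected non-bipartite graphs without long odd cycles and, unless P = NP, it extends to no other class of graphs closed under taking subgraphs.

## 1 Introduction

Let $\mathcal{G}(K)$ be the class of graphs in which every odd cycle has length at most $2K+1$. For fixed $K$, Hsu, Ikura and Nemhauser [9] solved MAXIMUM-INDEPENDENT-SET on $\mathcal{G}(K)$ in polynomial time, and Grötschel and Nemhauser [8] did the same for MAXIMUM-CUT. Kamiński [10] derived both results from one algorithm for quadratic binary programming on graphs (QBPG). Behind this work lies a question raised in [8]: does excluding long cycles, or long odd cycles, make optimization on a graph easier?

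We study this question for real variables, where bounded treewidth is much less helpful than for binary ones. Under bounded treewidth, Bienstock and Muñoz [2] obtain approximately feasible and approximately optimal solutions of polynomial programs. Their running time is polynomial in the inverse error, hence exponential in the number of correct bits. Del Pia and Khajavirad [6] solve box-constrained quadratic programs on forests, but they also prove NP-hardness for quadratics at treewidth two and for quartics on paths.

High accuracy is available in special cases. Quantifier elimination handles a fixed number of variables [1, 4]. Khajavirad [11] treats programs whose continuous variables form components that can be eliminated separately. Del Pia [5] solves two-stage programs with stages of fixed dimension, a quadratic objective and linear constraints. For a sum of nonnegative algebraic functions of constant description complexity, Vigneron [13] gives an approximation scheme, again polynomial in the inverse error.

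Our framework, *polynomial programming on graphs* (PPG), allows a polynomial objective and polynomial constraints of any degree in bounded variables. We prove the following.

- For fixed $h$, on graphs with no path on more than $h$ vertices, an exactly feasible solution within $2^{-p}$ of the optimum can be found in time polynomial in the input length, the degree and $p$ (Theorem 7).
- Unless P = NP, a subgraph-closed class admits such an algorithm only if it excludes a path (Theorem 8).
- The algorithm applies to the non-bipartite blocks of graphs from $\mathcal{G}(K)$. It applies to the whole graph if the cutvertices are binary and the bipartite blocks carry QBPG instances (Theorem 10).

In particular, a sum of arbitrarily many bounded algebraic functions on a box of fixed dimension can be maximized in time polynomial in the number of correct bits. We are not aware of an earlier algorithm with this guarantee even in that case.

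The obstacle to dynamic programming is that value functions are algebraic, and a sum of $n$ algebraic functions can have degree exponential in $n$. We remove it by showing that the bounded real roots of a polynomial are given, to any precision, by a short list of rational formulas of polynomial degree (Lemma 4). Degrees of rational functions only add under summation. The formulas combine three classical ideas: Newman's approximation of the sign function [12], ranking by pairwise comparisons, and resultants. Binyamini and Novikov [3] prove related polynomial bounds for analytic parametrizations of semialgebraic sets; our argument does not use them.

## 2 PPG

A *formula* is a Boolean combination of polynomial equations and inequalities with rational coefficients. Let $G=(V,E)$ be a finite simple graph with $n$ vertices and a variable $x_v$ for each $v\in V$. An instance of PPG on $G$ is a program

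$$
\begin{aligned}
\sup\quad & f(x)\\
\text{s.t.}\quad & \varphi_1(x),\dots,\varphi_m(x),\\
& 0\le x_v\le 1\qquad (v\in V),
\end{aligned}\tag{1}
$$

where $f$ is a polynomial with rational coefficients and $\varphi_1,\dots,\varphi_m$ are formulas. The variables of each monomial of $f$, and those of each $\varphi_j$, must form a clique of $G$. We assume that $f$ has no constant term. Other rational bounds on the variables are handled by rescaling. The *size* of any object is its bit length, with exponents written in unary.

Let $\mathrm{opt}$ be the value of (1). Given an integer $p\ge1$, to *solve* the instance means to report correctly that it is infeasible, or to return a feasible point $x$ and a rational number $\tau$ with

$$
\tau\le f(x)\le \mathrm{opt}\le \tau+2^{-p}.
$$

Each coordinate of $x$ is an algebraic number, given as the only root of an integer polynomial in a rational interval. *Polynomial time* means time polynomial in $p$ and the size of the input.

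Some error has to be allowed. On an edgeless graph, for positive integers $a_v$, the maximum of $\sum a_vx_v$ subject to $a_vx_v^2\le1$ is $\sum\sqrt{a_v}$. Comparing such a sum exactly with an integer is not known to be possible in polynomial time.

Here are three problems expressible in PPG.

QBPG is obtained by imposing $x_v^2=x_v$ for every $v$ and taking

$$
f(x)=\sum_{v\in V}a_vx_v-\sum_{uv\in E}w_{uv}x_ux_v,\qquad w_{uv}\ge0 .
$$

Next, let $F_1,\dots,F_m:[0,1]^k\to[0,1]$ be functions whose graphs are given by formulas. To maximize their sum, we maximize $z_1+\dots+z_m$ subject to $z_j=F_j(y)$. The underlying graph is a $k$-clique joined to $m$ independent vertices, and its paths have at most $2k+1$ vertices.

Finally, consider a multistage stochastic program on an explicit scenario tree with $T$ levels and at most $k$ bounded variables per node. Each monomial and constraint involves one node and its ancestors. The underlying graph has treedepth at most $kT$, so its paths have fewer than $2^{kT}$ vertices.

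We rely on the following standard results.

**Lemma 1** ([4]; see also Chapters 10–14 of [1]). *For every fixed $k$, the following tasks can be done in polynomial time.*

1. *Given a formula preceded by quantifiers over $\mathbb R$, with at most $k$ variables in total, compute an equivalent formula without quantifiers.*
2. *Given finitely many polynomials in $k$ variables, list the sign vectors that they take on $\mathbb R^k$.*
3. *Given a formula in one variable, find an algebraic solution or report that there is no real solution.*

In a fixed number of variables, a product of polynomials and the determinant of a matrix of polynomials can also be computed in polynomial time, by evaluation and interpolation.

## 3 Roots

In this section we approximate the roots of a polynomial by rational functions of its coefficients. A *fraction* is a pair of polynomials, written $N/D$. It is *defined* at the points where $D\neq0$.

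We begin with a variant of Newman's construction [12]. For positive integers $J,\kappa,q$, let

$$
\pi(v)=\prod_{j=-J}^{J}(2^j+v)^{5\kappa(q+1)},\qquad \sigma(v)=\frac{\pi(v)}{\pi(v)+\pi(-v)} .
$$

Notice that $\sigma(0)=1/2$ and $\sigma(-v)=1-\sigma(v)$.

**Lemma 2.** *Let $v\in\mathbb C$ satisfy $2^{-J}\le|v|\le2^J$ and $|\operatorname{Re}v|\ge|v|/\kappa$. Then $\sigma$ is defined at $v$. Its value is within $2^{-q}$ of $1$ if $\operatorname{Re}v>0$, and within $2^{-q}$ of $0$ otherwise.*

**Proof.** By symmetry, assume $\operatorname{Re}v>0$. Then $|\lambda-v|<|\lambda+v|$ for every $\lambda>0$. For the power $\lambda=2^j$ with $\lambda\le|v|<2\lambda$ we have

$$
\frac{|\lambda-v|^2}{|\lambda+v|^2}=1-\frac{4\lambda\operatorname{Re}v}{|\lambda+v|^2}\le1-\frac4{9\kappa}.
$$

Hence $\rho=\pi(-v)/\pi(v)$ satisfies $|\rho|\le e^{-10(q+1)/9}\le2^{-q-1}$. The lemma follows from $\sigma(v)=1/(1+\rho)$. ∎

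The next lemma lets us sum over the roots of a polynomial without finding them.

**Lemma 3.** *Fix $k$. Let $Q,A,B$ be polynomials over $\mathbb Q(i)$ in $y=(y_1,\dots,y_k)$ and $w$. Suppose that $Q$ has degree at most $d$ in $w$, where $d\geq1$, and let $a(y)$ be its coefficient of $w^d$. In time polynomial in $d$ and the input size, we can compute a fraction in $y$ with the following property. If $y\in\mathbb C^k$, $a(y)\ne0$, and $B(y,\cdot)$ vanishes at none of the roots $w_1,\dots,w_d$ of $Q(y,\cdot)$, then the fraction is defined at $y$ and equals*

$$
\sum_{j=1}^d\frac{A(y,w_j)}{B(y,w_j)} .
$$

**Proof.** Let $e\ge1$ bound the degrees of $A$ and $B$ in $w$, and let $\xi$ be a new variable. Compute the Sylvester determinant of $Q$ and $B+\xi A$ with respect to $w$, with formal degrees $d$ and $e$. Where $a(y)\neq0$, it equals

$$
a(y)^e\prod_{j=1}^d\bigl(B(y,w_j)+\xi A(y,w_j)\bigr).
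$$

Take the coefficient of $\xi^1$ as the numerator and the coefficient of $\xi^0$ as the denominator. ∎

We now come to the main lemma. The idea is to find the rank of each root by comparing it with all the roots, and then to select the root of a prescribed rank. Both steps are sums over the roots.

**Lemma 4.** *Fix $k$. Given $P\in\mathbb Q[y_1,\dots,y_k,z]$ and $p\ge1$, we can compute in polynomial time a list of fractions in $y$, with rational coefficients, that has the following property. Let $y\in\mathbb R^k$ be such that $P(y,\cdot)$ is not the zero polynomial, and let $z$ be a real root of it with $|z|\le2^p$. Then some fraction in the list is defined at $y$ and has a value within $2^{-p}$ of $z$.*

**Proof.** Let $d$ be the larger of $2$ and the degree of $P$ in $z$. Set

$$
M=2^p+2d,\qquad \alpha=\frac{2^{-p}}{2M^2},\qquad \theta=\frac{(\alpha/2)^d}{d},\qquad \delta=(\theta/2)^d\,4^{-d^2}.
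$$

We use $\sigma$ with $\kappa=(2d^2+3)(d^2+1)$ and with the least $J$ and $q$ such that

$$
2^J\ge\max\{1/\delta,\;4(d^2+1)\},\qquad 2^{-q}\le\frac{\alpha}{4d^{d+2}} .
$$

The numbers $J,\kappa,q$ and the bit lengths of $M,\alpha,\theta,\delta$ are polynomial in $d$ and $p$.

The list has one entry for each choice of

$$
c\in\{0,2,\dots,2d\},\quad t\in\{0,\dots,d-1\},\quad s\in\{0,\dots,d^2\},\quad m\in\{1,\dots,d\}.
$$

For such a choice put $\omega=1+is$ and

$$
Q(y,w)=w^dP(y,c+1/w)+t\theta P(y,c),\qquad \ell_m(r)=\prod_{\substack{1\le j\le d\\ j\ne m}}\frac{r-j}{m-j}.
$$

Then $Q$ is a polynomial whose coefficient of $w^d$ is $P(y,c)$. Writing $w_1,\dots,w_d$ for the roots of $Q(y,\cdot)$, define

$$
r(y,w)=\frac12+\sum_{l=1}^d\sigma\bigl(\omega(w-w_l)\bigr),\qquad W(y)=\sum_{j=1}^d w_j\,\ell_m\bigl(r(y,w_j)\bigr).
$$

Lemma 3, with parameters $(y,w)$, expresses $r$ as a fraction $N_1/D_1$. A second application, with $B=D_1^{d-1}$ and $A=wD_1^{d-1}\ell_m(N_1/D_1)$, expresses $W$ as a fraction $N_2/D_2$. Both expressions are valid at a point $y$, and at the corresponding roots, provided that $P(y,c)\ne0$ and $\sigma$ is defined at every $\omega(w_j-w_l)$.

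The entry of the list is the real part of $c+1/W$, that is,

$$
c+\frac{D_2\overline{N_2}+\overline{D_2}N_2}{2N_2\overline{N_2}},
$$

where the bar conjugates coefficients. Each of the $O(d^5)$ entries is produced by a bounded number of polynomial-time steps.

Now fix $y$ and $z$ as in the statement. We find a suitable entry, omitting $y$ from the notation.

**Claim 1.** *There are $c$ and $t$ such that $P(c)\neq0$, the roots of $Q$ have modulus at most $2$ and pairwise distances at least $\delta$, and one of them is within $\alpha/2$ of $w^*=1/(z-c)$.*

**Proof of Claim.** The open unit discs around $0,2,\dots,2d$ are disjoint, so one of them contains no root of $P$. Let $c$ be its center. The polynomial $Q_0(w)=w^dP(c+1/w)/P(c)$ is monic of degree $d$. Its nonzero roots are the numbers $1/(z'-c)$ with $P(z')=0$. Thus all its roots lie in the closed unit disc, and $w^*$ is one of them.

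Let $\zeta_1,\dots,\zeta_{d-1}$ be the roots of the derivative of $Q_0$. The $d$ open discs of radius $\theta/2$ around the points $-t\theta$ are disjoint. Choose $t$ so that its disc contains none of the values $Q_0(\zeta_j)$, and put $Q_1=Q_0+t\theta=Q/P(c)$.

At a root of $Q_1$ we have $|Q_0|<1$. This root is therefore within distance $1$ of a root of $Q_0$, and has modulus at most $2$. Likewise $|Q_1(w^*)|\le(\alpha/2)^d$, so some root of $Q_1$ is within $\alpha/2$ of $w^*$. Finally,

$$
\prod_{j\ne l}|w_j-w_l|=\prod_{j=1}^d|Q_1'(w_j)|=d^d\prod_{j=1}^{d-1}|Q_1(\zeta_j)|\ge(\theta/2)^d .
$$

The left side has fewer than $d^2$ factors, each at most $4$. So each factor is at least $\delta$. ∎

**Claim 2.** *There is an $s$ such that $\omega(w_j-w_l)$ satisfies the assumptions of Lemma 2 for all $j\ne l$.*

**Proof of Claim.** Let $\gamma=1/(2d^2+3)$. For $u=a+ib\ne0$, call $s$ *bad* if $|\operatorname{Re}(\omega u)|=|a-sb|<\gamma|u|$. If two values of $s$ were bad for $u$, then $|b|<2\gamma|u|$ and $|a|<(2d^2+1)\gamma|u|$. This would give $|a|+|b|<|u|$, which is impossible.

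There are fewer than $d^2+1$ differences $u=w_j-w_l$, so some $s$ is bad for none of them. Since $1\le|\omega|\le d^2+1$, every $v=\omega u$ then satisfies $\delta\le|v|\le4(d^2+1)$ and $|\operatorname{Re}v|\ge|v|/\kappa$. ∎

Number the roots so that $\operatorname{Re}(\omega w_1)<\dots<\operatorname{Re}(\omega w_d)$, and choose $m$ with $|w_m-w^*|\le\alpha/2$. In the sum defining $r(w_j)$, the term $l=j$ equals $1/2$. By Lemma 2, the terms with $l<j$ are within $2^{-q}$ of $1$, and those with $l>j$ are within $2^{-q}$ of $0$. Hence

$$
|r(w_j)-j|\le d\,2^{-q}\le1 .
$$

On the disc of radius $1$ around $j$ we have $|\ell_m'|\le d^d$. Moreover, $\ell_m(j)$ is $1$ for $j=m$ and $0$ otherwise. It follows that

$$
|W-w_m|\le d\cdot2\cdot d^d\cdot d\,2^{-q}\le\alpha/2 ,
$$

and so $|W-w^*|\le\alpha$. Since $|w^*|\ge1/M$, we get $|W|\ge1/(2M)$. Thus the entry is defined at $y$, and

$$
|c+1/W-z|=|1/W-1/w^*|\le2M^2\alpha=2^{-p}.
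$$

As $z$ is real, taking the real part does not increase the error. ∎

## 4 Composing functions

In this section we describe the functions that the algorithm stores and the two operations it performs on them.

A *piecewise rational function* in $k$ variables is given by a list of formulas defining disjoint subsets of $\mathbb R^k$, called *pieces*. Each piece comes with a fraction over $\mathbb Q$ that is defined on all of it. The domain of the function is the union of the pieces. Continuity is not required.

**Lemma 5.** *Fix $k$. Given any number of piecewise rational functions in $k$ variables, we can compute their sum, on the intersection of their domains, in polynomial time.*

**Proof.** Use Lemma 1 to list the sign vectors of all the polynomials occurring in the formulas. For each summand, a sign vector either determines a piece or shows that we are outside its domain. Every sign vector that determines a piece of each summand becomes a piece of the sum. On it we add the corresponding fractions over the product of their denominators. Since $k$ is fixed, this takes polynomial time. ∎

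**Lemma 6.** *Fix $k$. Let a formula $\psi(y,z)$ define the graph of a function $F:X\to[-2^p,2^p]$, where $X\subseteq\mathbb R^k$. Given $\psi$ and $p$, we can compute in polynomial time a piecewise rational function $R$ with domain exactly $X$ such that $|R-F|\le2^{-p}$ on $X$.*

**Proof.** Let $y\in X$. Some polynomial $P$ occurring in $\psi$ satisfies $P(y,F(y))=0$ while $P(y,\cdot)$ is not the zero polynomial. Otherwise all signs would be constant for $z$ near $F(y)$, and $\psi(y,z)$ would hold on an interval.

Apply Lemma 4 to every polynomial of $\psi$, and let $N_1/D_1,N_2/D_2,\dots$ be all the fractions obtained. By Lemma 1 we can compute a formula for each set

$$
X_j=\bigl\{y:\ \exists z\ \ \psi(y,z),\ \ D_j(y)\ne0,\ \ (N_j(y)-zD_j(y))^2\le4^{-p}D_j(y)^2\bigr\}.
$$

These sets are contained in $X$, and by Lemma 4 they cover it. Let $R=N_j/D_j$ on $X_j\setminus(X_1\cup\dots\cup X_{j-1})$. ∎

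## 5 Solving PPG on graphs without long paths

In this section we eliminate the variables along a depth-first search forest, applying Lemma 6 after each elimination.

**Theorem 7.** *For every fixed $h$, PPG can be solved in polynomial time on graphs with no path on more than $h$ vertices.*

**Proof.** Take a depth-first search forest of $G$. Every path starting at a root has at most $h$ vertices. Every edge of $G$ joins a vertex to one of its ancestors, so every clique lies on such a path. Assign each monomial and each constraint to the deepest vertex whose variable it involves. Constraints without variables are checked at the start.

Let $f_v$ be the sum of the monomials assigned to $v$, and let $T_v$ be the set consisting of $v$ and its descendants. When considering $v$, we write $y$ for the vector of variables of its proper ancestors, each in $[0,1]$.

Let $F_v(y)$ be the supremum of $\sum_{u\in T_v}f_u$ over the points of $[0,1]^{T_v}$ that, together with $y$, satisfy the constraints assigned to $T_v$. If there is no such point, $F_v(y)$ is undefined. Once $y$ and $x_v$ are fixed, the subtrees of the children of $v$ do not interact. Therefore

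$$
F_v(y)=\sup_{x_v}\Bigl(f_v(y,x_v)+\sum_{u\text{ child of }v}F_u(y,x_v)\Bigr).\tag{2}
$$

Here $x_v$ ranges over the values in $[0,1]$ for which the constraints assigned to $v$ hold and every $F_u(y,x_v)$ is defined.

Let $\Lambda$ be the sum of the absolute values of the coefficients of $f$. Take the least $q$ with $2^q\ge\max\{\Lambda+1,\,3n2^p\}$, and put $\eta=2^{-q}$.

**Claim.** *We can compute in polynomial time, for every $v$, a piecewise rational function $R_v$ with the same domain as $F_v$ such that $|R_v-F_v|\le|T_v|\,\eta$.*

**Proof of Claim.** We work upwards from the leaves. Regard $f_v$ as a function with one piece, namely the part of the unit cube where the constraints assigned to $v$ hold. Use Lemma 5 to compute

$$
S_v(y,x_v)=f_v(y,x_v)+\sum_{u\text{ child of }v}R_u(y,x_v),
$$

and let $H_v(y)=\sup_{x_v}S_v(y,x_v)$. By (2) and induction, $H_v$ has the same domain as $F_v$, and $|H_v-F_v|\le(|T_v|-1)\eta$. In particular, $|H_v|\le\Lambda+1\le2^q$.

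Let $\Gamma(y,t,a)$ be a formula stating that $S_v(y,t)$ is defined and equals $a$. The graph of $H_v$ consists of the pairs $(y,z)$ satisfying

$$
\forall t\,\forall a\,\bigl(\Gamma(y,t,a)\Rightarrow a\le z\bigr)\quad\text{and}\quad\forall z'<z\ \ \exists t'\,\exists a'\,\bigl(\Gamma(y,t',a')\wedge a'>z'\bigr).
$$

This condition has at most $h+5$ variables, so Lemma 1 eliminates its quantifiers. Lemma 6, with precision $q$, then gives a function $R_v$ with the same domain as $H_v$ and with $|R_v-H_v|\le\eta$.

It remains to bound the time. Let $L$ be $q$ plus the size of the instance, and let $s_j$ be the largest time spent at a vertex of height at most $j$. We have $s_0\le L^C$ and $s_j\le(L+ns_{j-1})^C$, where $C$ depends only on $h$. All heights are smaller than $h$, so the total time is polynomial. ∎

At a root $v$, the function $R_v$ is either undefined or a rational number. The instance is infeasible exactly when it is undefined at some root. Otherwise let $R$ be the sum of these numbers. By the claim, $\mathrm{opt}\le R+n\eta$.

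We now choose $x$ from the roots downwards. When we reach $v$, its ancestors have values $y$ in the domain of $R_v$. Since $H_v(y)\ge R_v(y)-\eta$, there is an $x_v$ for which $S_v(y,x_v)$ is defined and

$$
S_v(y,x_v)\ge R_v(y)-2\eta.\tag{3}
$$

Any such $x_v$ satisfies the constraints assigned to $v$ and puts $(y,x_v)$ in the domain of $R_u$ for every child $u$.

To find one, combine (3) with the polynomials and intervals describing the coordinates of $y$, quantify $y$ existentially, and apply parts 1 and 3 of Lemma 1. The description of $x_v$ has size polynomial in the sizes of $S_v$, $R_v$ and $y$. As there are at most $h$ levels, this also takes polynomial time.

The point $x$ is feasible. When we sum (3) over all vertices, the values $R_v(y)$ at non-roots cancel, leaving $f(x)\ge R-2n\eta$. We return $x$ and $\tau=R-2n\eta$. Then $\mathrm{opt}\le\tau+3n\eta\le\tau+2^{-p}$. ∎

The exponent in the running time grows quickly with $h$. Some growth is necessary unless FPT = W[1], since constraints on $h$ variables can state that they encode an $h$-clique of a given graph.

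The algorithm has a matching hardness result, which is essentially the hardness of quartics on paths from [6]. We give a short reduction, because we need a gap between the two answers.

**Theorem 8.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. If some path is not in $\mathcal G$, then PPG can be solved in polynomial time on $\mathcal G$. Otherwise solving it is NP-hard, even for objectives of degree four and no constraints besides the box.*

**Proof.** If a path is not in $\mathcal G$, then no member of $\mathcal G$ contains it, and Theorem 7 applies.

Suppose that $\mathcal G$ contains all paths. Take a SUBSET-SUM instance with positive integers $a_1,\dots,a_n$ and an integer target $b$. Let $A=\sum a_j$, and write $s_j=Ax_j$ for $j=0,\dots,n$. We maximize $-g$, where

$$
g=s_0^2+(s_n-b)^2+\sum_{j=1}^n(s_j-s_{j-1})^2(s_j-s_{j-1}-a_j)^2 .
$$

This is an instance on a path. If some subset sums to $b$, its partial sums give $g=0$.

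Conversely, suppose $g\le\gamma^2$ at some point, where $\gamma=1/(4n+4)$. The numbers $|s_j-s_{j-1}|$ and $|s_j-s_{j-1}-a_j|$ have product at most $\gamma$. One of them is at least $1/2$, so the other is at most $2\gamma$. Hence $b$ is within $(2n+2)\gamma=1/2$ of a subset sum, and so equals it. Solving the instance with $2^{-p}\le\gamma^2$ therefore decides SUBSET-SUM. ∎

## 6 Graphs without long odd cycles

In this section we return to $\mathcal{G}(K)$. This class contains all paths, so PPG is hard on it. Its non-bipartite blocks, however, have only short paths. This is a known fact, and we include the argument.

**Lemma 9.** *In a 2-connected non-bipartite graph from $\mathcal{G}(K)$, every path has length at most $16K^2$.*

**Proof.** By a theorem of Dirac [7], a 2-connected graph with a path of length $\ell$ has a cycle of length at least $\sqrt\ell$. Since $K\ge1$, it suffices to show that every even cycle $D$ has length at most $4K$.

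Color $D$ properly with two colors. Consider the paths with distinct ends on $D$ and no inner vertex on $D$. Call such a path *bad* if it is odd and its ends have equal colors, or even and its ends have different colors.

Let $C$ be an odd cycle. If $C$ shares at least two vertices with $D$, these vertices cut $C$ into paths, and one of them is bad because $C$ is odd. Otherwise 2-connectivity gives two disjoint paths from $C$ to $D$, one of them trivial if the cycles meet. Joining them by the two arcs of $C$ gives paths of both parities, and again one is bad.

A bad path and the longer arc of $D$ between its ends form an odd cycle of length at least $|D|/2+1$. Thus $|D|\le4K$. ∎

Call a vertex $v$ *binary* if $x_v^2=x_v$ is among the constraints. Call an instance *mixed* if it satisfies two conditions:

- every cutvertex and every vertex of a bipartite block is binary;
- for each edge $uv$ of a bipartite block, $x_u$ and $x_v$ appear together in no constraint, and in no monomial other than $-w_{uv}x_ux_v$ with $w_{uv}\ge0$.

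No further condition is placed on the non-bipartite blocks.

**Theorem 10.** *For every fixed $K$, PPG can be solved in polynomial time on 2-connected non-bipartite graphs from $\mathcal{G}(K)$. Mixed instances can be solved in polynomial time on all graphs from $\mathcal{G}(K)$.*

**Proof.** The first statement follows from Lemma 9 and Theorem 7.

For the second, we compose blocks as in [10]. Assign each monomial and constraint to one block containing its variables, but keep each constraint $x_v^2=x_v$ in all blocks containing $v$. Root the block tree of each component at a block. Let $\eta$ be the largest power of $1/2$ with $2n\eta\le2^{-p}$.

For a block $B$ with parent cutvertex $c$ and for $b\in\{0,1\}$, let $I(B,b)$ be the instance formed by $B$ and the blocks below it, with $x_c=b$. For a root block there is one such instance, with no added condition. Let $n_B$ be the number of blocks in this instance.

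Working upwards, we either find $I(B,b)$ infeasible, or compute a feasible solution and a multiple $\tau(B,b)$ of $\eta$. The solution will have value at least $\tau(B,b)$, and the optimum will be at most $\tau(B,b)+2n_B\eta$.

Consider each child block $B'$ of $B$, attached at a cutvertex $u$. Forbid the values $x_u=b'$ for which $I(B',b')$ is infeasible. Add to the objective an affine function of $x_u$ that equals $\tau(B',b')$ at each remaining value $b'$. This produces an instance on $B$ alone.

- If $B$ is not bipartite, we solve this instance with error $\eta$ by the first statement.
- If $B$ is bipartite, all its variables are binary and each constraint involves one variable. Either some variable has no admissible value, or substituting the forced values leaves a QBPG instance on a bipartite graph, up to an additive constant. Such instances can be solved exactly in polynomial time (Lemma 1 in [10]).

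We round the returned value down to a multiple of $\eta$ and append the stored solutions of the children. The block $B$ contributes at most $2\eta$ to the error, as required. Every $\tau(B,b)$ is a multiple of $\eta$ of absolute value at most $\Lambda+1$, with $\Lambda$ as in Theorem 7. So all the instances on blocks have polynomial size.

Finally, we combine the solutions of the root blocks and add their values $\tau$. There are at most $n$ blocks, so the total error is at most $2n\eta\le2^{-p}$. ∎

Every QBPG instance with rational weights is mixed, and a polynomial number of bits determines its optimum exactly. Theorem 10 therefore contains the main theorem of [10] for rational weights.
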